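\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{times}
\usepackage[margin=1.05in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{theorem}{Theorem}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\bd}{\mathbf{d}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\tx}{\tilde{\mathbf{x}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\lam}{\lambda^{\texttt{SARAH}}}

\title{Weighted Averaging for SARAH Without Estimate Sequences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wang and Giannakis proved that SARAH converges linearly under a weighted
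averaging scheme, by extending estimate sequences to a biased gradient estimate.
This work gives a short direct proof of their theorem, with the same weights,
step sizes and rate. Because the error of SARAH's gradient estimate is a
martingale, its inner products with all the steps of an inner loop add up, in
expectation, to a single inner product at the last iterate. Completing a square
bounds this term, and the theorem follows. No function values are involved, and
the weights enter only through an upper bound on their size. The same inequality
shows that the individual losses need not be strongly convex, and it halves the
term that depends on the inner loop length in the classical rate for uniform
averaging.
\end{abstract}

\section{Introduction}
Consider the empirical risk minimization problem
\begin{align}\label{eq.prob}
  \min_{\bx\in\mathbb{R}^d} f(\bx):=\frac1n\sum_{i\in[n]} f_i(\bx)
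\end{align}
where $[n]:=\{1,\ldots,n\}$, the losses $f_i$ are convex with $L$-Lipschitz
gradients, and $f$ is $\mu$-strongly convex. Write $\bx^*$ for the minimizer and
$\kappa:=L/\mu$ for the condition number. A step of gradient descent on
\eqref{eq.prob} costs $n$ component gradients, whereas stochastic gradient descent
uses one and in general converges sublinearly. Variance reduction methods such as
SVRG \citep{johnson2013} and SARAH \citep{nguyen2017} combine cheap steps with
linear convergence. They compute a full gradient, run an inner loop of stochastic
steps, and restart from a randomly chosen inner iterate. The law of this choice is
called the \emph{averaging}.

\citet{li2020} base their almost tune-free algorithms on weighted averaging, and
prove one convergence theorem for each of the two methods. The theorem for SVRG
already has a direct proof, since the argument of \citet[Theorem 4]{konecny2013}
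applies to it. The theorem for SARAH \citep[Theorem 2]{li2020} is the main
difficulty, because SARAH's gradient estimate is biased, and it is the subject of
this work. Its proof constructs an estimate sequence (ES) of quadratics, computes
their minimizers and minima, and derives a weighted inequality for function values.
It then expands the bias into a double sum, from which the weights emerge after
the order of summation is exchanged.

We know of no other proof of this theorem. There are direct analyses of SARAH, but
they give different bounds. The descent argument of \citet{nguyen2017}, recently
expounded by \citet{fareed2026}, treats uniform averaging, and its constant is too
large to imply the theorem (see Section \ref{sec.beyond}). \citet{beznosikov2022}
avoid function values by splitting the gradient at the last iterate into its
estimate and an error. They bound the cross term by Young's inequality, which
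doubles the contribution of the error. We use the same splitting, but sum the cross
terms over the inner loop before bounding them. This leads to the following results.
\begin{itemize}
  \item Theorem 2 of \citep{li2020} is proved as stated. One two-line estimate,
  Lemma \ref{lemma.cross}, takes the place of the ES, of Lemmas 2--4 of that paper,
  and of the double sum. Appendix \ref{apdx.main} contains the entire proof, and
  quotes only textbook inequalities for smooth convex functions.
  \item As a by-product, a rate is obtained for every nonincreasing choice of
  weights, assuming strong convexity of $f$ alone. It is at least as good as the
  rate of \citep{li2020} for weighted averaging, and better than that of
  \citep{nguyen2017} for uniform averaging.
\end{itemize}

\textbf{Notation}. Vectors are set in boldface. The Euclidean inner product and norm
are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\E$ is expectation.

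\section{Preliminaries}
This section fixes the setting and collects the standard properties of SARAH.

\subsection{Basic Assumptions}
The assumptions are numbered as in \citep{li2020}.
\begin{assumption}\label{as.1}
For every $i\in[n]$, the gradient $\nabla f_i$ is $L$-Lipschitz on $\mathbb{R}^d$.
\end{assumption}
\begin{assumption}\label{as.2}
For every $i\in[n]$, the loss $f_i$ is convex.
\end{assumption}
\begin{assumption}\label{as.3}
The average $f$ is $\mu$-strongly convex for some $\mu>0$; that is,
$f-\frac{\mu}{2}\|\cdot\|^2$ is convex.
\end{assumption}
\begin{assumption}\label{as.4}
For every $i\in[n]$, the loss $f_i$ is $\mu$-strongly convex, where $\mu>0$.
\end{assumption}
Assumption \ref{as.4} implies Assumptions \ref{as.2} and \ref{as.3}. We use two
inequalities from \citep[Theorems 2.1.5, 2.1.9 and 2.1.12]{nesterov2004}, valid for
all $\bx,\by$. Under Assumption \ref{as.3},
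\begin{align}\label{eq.mono}
  \langle\nabla f(\bx)-\nabla f(\by),\bx-\by\rangle\ge\mu\|\bx-\by\|^2 .
\end{align}
Under Assumption \ref{as.1},
\begin{align}\label{eq.coco}
  (L+\nu)\langle\nabla f_i(\bx)-\nabla f_i(\by),\bx-\by\rangle
  \ge\|\nabla f_i(\bx)-\nabla f_i(\by)\|^2+\nu L\|\bx-\by\|^2
\end{align}
holds with $\nu=0$ if $f_i$ is convex, and also with $\nu=\mu$ if $f_i$ is
$\mu$-strongly convex.

\subsection{Recap of SARAH}\label{sec.recap}
Fix a step size $0<\eta<1/L$ and an inner loop length $m\ge2$. Outer loop $s$ of
SARAH starts from $\bx_0=\tx^{s-1}$ and $\bv_0=\nabla f(\bx_0)$. For
$k=1,\ldots,m$, it sets
\begin{align}\label{eq.sarah}
  \bx_k=\bx_{k-1}-\eta\bv_{k-1},\qquad
  \bv_k=\bv_{k-1}+\nabla f_{i_k}(\bx_k)-\nabla f_{i_k}(\bx_{k-1})
\end{align}
where the $i_k$ are independent and uniform on $[n]$. (The last vector $\bv_m$ is
needed only in the analysis.) The next starting point is $\tx^s=\bx_M$, where $M$ is
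drawn independently from a probability vector $\bp=(p_0,\ldots,p_m)$. We abbreviate
\begin{align*}
  \delta:=\mu\eta,\qquad a:=\frac{\eta L}{2-\eta L},\qquad
  \rho:=1-\frac{2\eta L}{1+\kappa}=1-\frac{2L\delta}{L+\mu}.
\end{align*}
All three numbers lie in $(0,1)$, and $\rho\le1-\delta$. Two choices of $\bp$ are of
interest.
\begin{itemize}
  \item \textbf{U-Avg} \citep{nguyen2017}: $p_k=1/m$ for $k<m$, and $p_m=0$. Under
  Assumptions \ref{as.1} -- \ref{as.3}, an outer loop multiplies the expected
  squared gradient norm by at most $a+1/(\delta m)$.
  \item \textbf{W-Avg} \citep{li2020}: $p_{m-1}=p_m=0$, and for $0\le k\le m-2$,
  \begin{align}\label{eq.weights}
    p_k=\frac{1-(1-\delta)^{m-k-1}}{c},\qquad
    c:=\sum_{j=1}^{m-1}\big[1-(1-\delta)^j\big]
      =m-\frac1\delta+\frac{(1-\delta)^m}{\delta}.
  \end{align}
\end{itemize}

Whenever a single inner loop is analyzed, we condition on its starting point, so
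that $\bx_0$ is deterministic. Let $\F_k:=\sigma(i_1,\ldots,i_k)$, and put
\begin{align*}
  \be_k:=\bv_k-\nabla f(\bx_k),\qquad V_k:=\E\|\bv_k\|^2 .
\end{align*}
In particular, $V_0=\|\nabla f(\bx_0)\|^2$. The next lemma is due to
\citet[Lemmas 2 and 3, and Theorem 1b]{nguyen2017}, and is also an input to the ES
proof. It is reproved in Appendix \ref{apdx.std}.

\begin{lemma}\label{lemma.std}
Under Assumptions \ref{as.1} and \ref{as.2}: i) $(\be_k)$ is an
$(\F_k)$-martingale with $\be_0=\mathbf{0}$; and ii)
$\E\|\be_k\|^2\le a(V_0-V_k)$. If Assumption \ref{as.4} also holds, then iii)
$V_k\le\rho^kV_0$.
\end{lemma}

\section{Weighted Averaging for SARAH}
We first state the estimate that replaces the ES, and then the rates that follow
from it.

\subsection{Summing the Cross Terms}
Expanding $\nabla f(\bx_j)=\bv_j-\be_j$ gives
\begin{align}\label{eq.split}
  \|\nabla f(\bx_j)\|^2=\|\bv_j\|^2+\|\be_j\|^2-2\langle\be_j,\bv_j\rangle .
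\end{align}
Lemma \ref{lemma.std} controls the two squares. In the expectation of the cross
term, the martingale property allows $\be_j$ to be replaced by any later error
$\be_k$. Once all cross terms share the factor $\be_k$, the steps $\eta\bv_j$
telescope, and strong convexity is needed only at the endpoint $\bx_k$.

\begin{lemma}\label{lemma.cross}
Under Assumptions \ref{as.1} -- \ref{as.3}, for $1\le k\le m$,
\begin{align*}
  \sum_{j=0}^{k-1}\E\langle\be_j,\bv_j\rangle\ge-\frac{V_k}{4\delta}.
\end{align*}
\end{lemma}
Summing \eqref{eq.split}, and applying Lemma \ref{lemma.std} ii) and Lemma
\ref{lemma.cross}, we obtain
\begin{align}\label{eq.master}
  \sum_{j=0}^{k-1}\E\|\nabla f(\bx_j)\|^2
  \le akV_0+(1-a)\sum_{j=0}^{k-1}V_j+\frac{V_k}{2\delta}.
\end{align}

\subsection{The Rate of W-Avg}
Substituting $V_j\le\rho^jV_0$ into \eqref{eq.master} leads to the theorem of Li,
Wang and Giannakis.

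\begin{theorem}\label{thm.sarah}
\textbf{(SARAH with W-Avg; \citealp[Theorem 2]{li2020}.)}
Let Assumptions \ref{as.1} and \ref{as.4} hold, and let $0<\eta<1/L$ and $m\ge2$.
With the weights \eqref{eq.weights}, SARAH satisfies
$\E\|\nabla f(\tx^s)\|^2\le\lam\,\E\|\nabla f(\tx^{s-1})\|^2$, where
\begin{align*}
  \lam:=\bigg[(1-\delta)^m-\Big(1-\frac{2\eta L}{1+\kappa}\Big)^m\bigg]
  \frac{L+\mu}{c(L-\mu)}+\frac{(1-\delta)^m}{c\delta}
  +\frac{\eta L(m-1)}{c(2-\eta L)}
  +\frac{2-2\eta L}{2-\eta L}\,\frac{1+\kappa}{2c\eta L}.
\end{align*}
In particular, convergence is linear whenever $\lam<1$.
\end{theorem}
If $L=\mu$, the first term is understood as its limit. The original statement also
fixes the parameters of an ES, which affect neither the algorithm nor the bound.
The only properties of the weights used in our proof are $p_k\le1/c$ and
$p_{m-1}=p_m=0$.

\subsection{Strong Convexity of the Average Is Enough}\label{sec.beyond}
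This subsection is not needed for Theorem \ref{thm.sarah}. Inequality
\eqref{eq.master} does not use Assumption \ref{as.4}, and
\citet[Lemma 1]{beznosikov2022} showed that $V_k\le(1-\delta)^kV_0$ without that
assumption. Keeping track of the constant in their argument gives a stronger
result.

\begin{theorem}\label{thm.general}
\textbf{(SARAH with nonincreasing weights.)}
Let Assumptions \ref{as.1} -- \ref{as.3} hold, and let $0<\eta<1/L$ and $m\ge2$. If
$p_0\ge p_1\ge\cdots\ge p_m=0$, then
\begin{align*}
  \E\|\nabla f(\tx^s)\|^2\le(a+bp_0)\,\E\|\nabla f(\tx^{s-1})\|^2,
  \qquad b:=\frac{1-a^2\delta}{2\delta}<\frac{1}{2\delta}.
\end{align*}
For W-Avg one has $a+bp_0\le\lam$. Hence Theorem \ref{thm.sarah} remains true under
Assumptions \ref{as.1} -- \ref{as.3}.
\end{theorem}

\begin{corollary}\label{coro.sarah}
Under Assumptions \ref{as.1} -- \ref{as.3}, SARAH with W-Avg, $\eta=1/(2L)$ and
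$m=\lceil6\kappa\rceil$ has rate at most $7/12$. It reaches
$\E\|\nabla f(\tx^s)\|^2\le\epsilon$ after
$\mathcal{O}\big((n+\kappa)\ln\frac1\epsilon\big)$ component gradient evaluations.
\end{corollary}

Three comparisons place these bounds among the earlier ones. i) For U-Avg, Theorem
\ref{thm.general} improves the rate $a+1/(\delta m)$ to $a+1/(2\delta m)$. ii)
Writing W-Avg as a mixture of uniform laws and applying the classical rate to each
gives only $a+p_0/\delta$. This does not imply Theorem \ref{thm.sarah}: as
$m\to\infty$, we have $cp_0/\delta\to1/\delta$, whereas
\begin{align*}
  c(\lam-a)\to\frac{2a(1-\delta)+(1-a)(1+1/\kappa)}{2\delta}<\frac1\delta .
\end{align*}
iii) \citet{li2020} remark that without Assumption \ref{as.4} their method yields
complexity $\mathcal{O}\big((n+\kappa^2)\ln\frac1\epsilon\big)$. The weaker rate in
ii) already restores linear dependence on $\kappa$, and Theorem \ref{thm.general}
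shows that nothing is lost even in the constants.

\subsection{The Companion Result for SVRG}
For completeness, we record the other averaging theorem of \citep{li2020}. SVRG
takes the steps $\bx_{k+1}=\bx_k-\eta\bv_k$ for $0\le k<m$, with the unbiased
estimate $\bv_k=\nabla f_{i_k}(\bx_k)-\nabla f_{i_k}(\bx_0)+\nabla f(\bx_0)$.

\begin{proposition}\label{prop.svrg}
\textbf{(SVRG with W-Avg; \citealp[Theorem 1]{li2020}.)}
Let Assumptions \ref{as.1} -- \ref{as.3} hold, and let $0<\eta<1/(4L)$ and $m\ge2$.
Take $p_0=p_m=0$ and $p_k=(1-\delta)^{m-k-1}/q$ for $0<k<m$, where
$q:=[1-(1-\delta)^{m-1}]/\delta$. Then SVRG satisfies
\begin{align*}
  \E\big[f(\tx^s)-f(\bx^*)\big]\le
  \frac{(1-\delta)^m+2\eta L\delta(1-\delta)^{m-1}+2\eta L}
       {(1-2\eta L)\,[1-(1-\delta)^{m-1}]}\;
  \E\big[f(\tx^{s-1})-f(\bx^*)\big].
\end{align*}
\end{proposition}
The proof in Appendix \ref{apdx.svrg} is not new. It is the argument of
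\citet{johnson2013} with the geometric weights of \citet{konecny2013}; see also
\citep{sebbouh2019}.

\section{Conclusions}
The rate of SARAH with weighted averaging was derived from the standard bounds on
the gradient estimate and its error, together with one lower bound on their summed
inner products. Estimate sequences are therefore unnecessary for both averaging
theorems of \citep{li2020}. The same lower bound removed the assumption of strongly
convex losses and sharpened the rate of uniform averaging.

\newpage
\appendix
\begin{center}
{\LARGE\textbf{Appendix}}
\end{center}

\section{Proofs for SARAH with W-Avg}\label{apdx.main}

\subsection{Proof of Lemma \ref{lemma.std}}\label{apdx.std}
Let $\bd_k:=\bv_k-\bv_{k-1}=\nabla f_{i_k}(\bx_k)-\nabla f_{i_k}(\bx_{k-1})$. Since
$\bx_k$ and $\bx_{k-1}$ are $\F_{k-1}$-measurable,
$\be_k-\be_{k-1}=\bd_k-\E[\bd_k\,|\,\F_{k-1}]$, which proves i). Next, expand
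$\|\bv_{k-1}+\bd_k\|^2$ and bound $\langle\bd_k,\bv_{k-1}\rangle$ by
\eqref{eq.coco}, using $\bx_k-\bx_{k-1}=-\eta\bv_{k-1}$. This gives
\begin{align*}
  \|\bv_k\|^2\le\Big(1-\frac{2\eta\nu L}{L+\nu}\Big)\|\bv_{k-1}\|^2
  -\Big(\frac{2}{\eta(L+\nu)}-1\Big)\|\bd_k\|^2 .
\end{align*}
For $\nu=0$ we get $\E\|\bd_k\|^2\le a(V_{k-1}-V_k)$. Martingale increments are
orthogonal, and centering does not increase a second moment, so
$\E\|\be_k\|^2\le\sum_{j=1}^k\E\|\bd_j\|^2\le a(V_0-V_k)$. This is ii). For
$\nu=\mu$ we get $V_k\le\rho V_{k-1}$, because $\eta(L+\mu)<2$. This gives iii).
\qed

\subsection{Proof of Lemma \ref{lemma.cross}}
We have
\begin{align*}
  \eta\sum_{j=0}^{k-1}\E\langle\be_j,\bv_j\rangle
  &\stackrel{(a)}{=}\E\langle\be_k,\bx_0-\bx_k\rangle
   \stackrel{(b)}{=}\E\langle\nabla f(\bx_k)-\bv_k,\bx_k-\bx^*\rangle\\
  &\stackrel{(c)}{\ge}\E\Big[\mu\|\bx_k-\bx^*\|^2
     -\langle\bv_k,\bx_k-\bx^*\rangle\Big]
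   \stackrel{(d)}{\ge}-\frac{V_k}{4\mu}
\end{align*}
where (a) holds because $\bv_j$ is $\F_j$-measurable, $\E[\be_k\,|\,\F_j]=\be_j$, and
$\eta\sum_{j<k}\bv_j=\bx_0-\bx_k$; (b) replaces $\bx_0$ by $\bx^*$, which is allowed
since $\E\be_k=\mathbf{0}$; (c) is \eqref{eq.mono} with
$\nabla f(\bx^*)=\mathbf{0}$; and (d) completes the square. Dividing by $\eta$
proves the lemma. \qed

\medskip
The identity formed by (a) and (b) is equivalent to \citep[Lemma 3]{li2020}, and
\citet[Lemma 8]{driggs2019} study the same bias term. In both works the bias is a
quantity to be controlled inside a recursion along the iterates. Steps (c) and (d)
bound it from below at one iterate, and this is what makes the recursion
unnecessary.

\subsection{Proof of Theorem \ref{thm.sarah}}
Use $cp_j\le1$ and $p_{m-1}=p_m=0$, then \eqref{eq.master} with $k=m-1$ and Lemma
\ref{lemma.std} iii). Conditionally on $\bx_0$,
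\begin{align}\label{eq.final}
  c\,\E\|\nabla f(\tx^s)\|^2\le\sum_{j=0}^{m-2}\E\|\nabla f(\bx_j)\|^2
  \le\Big[a(m-1)+\frac{1-a}{1-\rho}+\frac{\rho^{m-1}}{2\delta}\Big]V_0 .
\end{align}
The first two terms in the bracket are exactly the last two terms of $c\lam$. Since
$(1-\delta)-\rho=\delta\frac{L-\mu}{L+\mu}$, the other two terms of $c\lam$ equal
\begin{align*}
  \delta\sum_{j=0}^{m-1}(1-\delta)^{m-1-j}\rho^j+\frac{(1-\delta)^m}{\delta}
  \;\ge\;(1-\delta)^{m-1}\,\frac{\delta^2+1-\delta}{\delta}
  \;\ge\;\frac{\rho^{m-1}}{2\delta}.
\end{align*}
Thus the bracket in \eqref{eq.final} is at most $c\lam$. Divide by $c$ and take the
expectation over $\bx_0=\tx^{s-1}$. \qed

\section{Proofs for Nonincreasing Weights}

\subsection{Proof of Theorem \ref{thm.general}}
Inequality \eqref{eq.coco} with $\nu=0$ gives
$\|\bd_k\|^2\le-\eta L\langle\bd_k,\bv_{k-1}\rangle$. Since
$\E[\bd_k\,|\,\F_{k-1}]=\nabla f(\bx_k)-\nabla f(\bx_{k-1})$, inequality
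\eqref{eq.mono} gives $\E\langle\bd_k,\bv_{k-1}\rangle\le-\delta V_{k-1}$. Hence
\begin{align*}
  V_k-V_{k-1}\le(2-\eta L)\,\E\langle\bd_k,\bv_{k-1}\rangle
  \le-\frac{2\delta}{1+a}V_{k-1}
\end{align*}
where we used $2-\eta L=2/(1+a)$. For $1\le k\le m$, it follows that
$\sum_{j<k}V_j\le\frac{1+a}{2\delta}(V_0-V_k)$ and $V_k\le(1-\delta)V_0$. With these
two bounds, \eqref{eq.master} becomes
\begin{align*}
  \sum_{j=0}^{k-1}\E\|\nabla f(\bx_j)\|^2
  \le akV_0+\frac{(1-a^2)V_0+a^2V_k}{2\delta}\le(ak+b)V_0 .
\end{align*}
Multiply by $p_{k-1}-p_k\ge0$ and sum over $k=1,\ldots,m$. The left side becomes
$\sum_jp_j\E\|\nabla f(\bx_j)\|^2$. The right side becomes $(a+bp_0)V_0$, because
$\sum_kk(p_{k-1}-p_k)=1$ and $\sum_k(p_{k-1}-p_k)=p_0$. Taking the expectation over
$\bx_0$ proves the rate.

The weights \eqref{eq.weights} are nonincreasing, and they satisfy $cp_0\le1$ and
$m-1-c=cp_0(1-\delta)/\delta$. Moreover,
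$\frac{1}{1-\rho}=\frac{1+1/\kappa}{2\delta}\ge\frac{1+\delta}{2\delta}$. Dropping
the first two terms of $\lam$, which are nonnegative, we find
\begin{align*}
  \lam-a&\ge\frac{a(m-1-c)}{c}+\frac{1-a}{c(1-\rho)}
  \ge p_0\,\frac{2a(1-\delta)+(1-a)(1+\delta)}{2\delta}\\
  &=p_0\Big[b+\frac{a(1-\delta)+\delta(1-a)^2}{2\delta}\Big]\ge bp_0
\end{align*}
which is the second claim. \qed

\subsection{Proof of Corollary \ref{coro.sarah}}
Here $a=1/3$ and $\delta=1/(2\kappa)$, so $b\le\kappa$ and
$c\ge m-1/\delta\ge4\kappa$. Therefore $a+bp_0\le\frac13+\frac14=\frac7{12}$, and
$\mathcal{O}(\ln\frac1\epsilon)$ outer loops suffice. Each of them uses at most
$n+2m$ component gradients. \qed

\section{Proof for SVRG (Proposition \ref{prop.svrg})}\label{apdx.svrg}
Condition on $\bx_0$, and write $\Delta_k:=\E[f(\bx_k)-f(\bx^*)]$,
$R_k:=\E\|\bx_k-\bx^*\|^2$ and $\bh_i(\bx):=\nabla f_i(\bx)-\nabla f_i(\bx^*)$. By
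\citep[Theorem 2.1.5]{nesterov2004},
\begin{align*}
  \|\bh_i(\bx)\|^2\le
  2L\big[f_i(\bx)-f_i(\bx^*)-\langle\nabla f_i(\bx^*),\bx-\bx^*\rangle\big]
\end{align*}
and the right side averages over $i$ to $2L[f(\bx)-f(\bx^*)]$. Now $\bv_k$ is
$\bh_{i_k}(\bx_k)$ minus the centered version of $\bh_{i_k}(\bx_0)$, so
$\E\|\bv_k\|^2\le4L(\Delta_k+\Delta_0)$. Unbiasedness and strong convexity give
$\E\langle\bv_k,\bx_k-\bx^*\rangle\ge\Delta_k+\frac\mu2R_k$. Consequently,
\begin{align*}
  R_{k+1}\le(1-\delta)R_k-2\eta(1-2\eta L)\Delta_k+4L\eta^2\Delta_0 .
\end{align*}
Unroll this recursion, and use $R_m\ge0$, $R_0\le2\Delta_0/\mu$ and
$\sum_{j\ge0}(1-\delta)^j=1/\delta$, to obtain
\begin{align*}
  \delta(1-2\eta L)\sum_{k=0}^{m-1}(1-\delta)^{m-k-1}\Delta_k
  \le\big[(1-\delta)^m+2\eta L\big]\Delta_0 .
\end{align*}
Drop the term $k=0$, divide by $\delta q(1-2\eta L)$, and take the expectation over
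$\bx_0$. This gives the stated bound, even without the middle term of its
numerator. \qed

\end{document}
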